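\documentclass{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\T}{^{\mathsf T}}

\title{Integral factorizations of completely positive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B48, 15B36, 11H55, 90C25}
\keywords{completely positive matrix, rational cp-factorization, integral cp-factorization, randomized rounding}

\begin{document}

\begin{abstract}
We show that an integral symmetric $n \times n$ matrix $A$ has an integral cp-factorization whenever $A - (Cn^3\log n) I$ is completely positive, where $C$ is an absolute constant. A shift of order $n^2$ is necessary. In particular, rational matrices in the interior of the completely positive cone have cp-factorizations with small, prescribed denominators.
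\end{abstract}

\maketitle

\section{Introduction}

A real symmetric $n \times n$ matrix $A$ is \emph{completely positive} if it has a \emph{cp-factorization}
\[
A = \sum_{i=1}^m \alpha_i x_i x_i\T \quad \text{with } \alpha_i \geq 0 \text{ and } x_i \in \R^n_{\geq 0}.
\]
These matrices form a closed convex cone $\CP_n$. The factorization is \emph{rational} if all $\alpha_i$ and $x_i$ are rational. It is \emph{integral} if $\alpha_i = 1$ and $x_i \in \Z^n_{\geq 0}$ for all $i$.

Berman, D\"ur, and Shaked-Monderer \cite{BDS} asked whether rational cp-factorizations exist for all integral matrices in $\CP_n$. Dutour Sikiri\'c, Sch\"urmann, and Vallentin \cite{DSV17} proved that they exist for all rational matrices in the interior of $\CP_n$; see also \cite[Section~3.3]{Dickinson}. They later gave a simplex-type algorithm for finding them \cite{DSV21}, and Oertel and Sch\"urmann \cite{OS} extended the theory to other cones. In other words, every rational interior matrix has \emph{some} positive integer multiple with an integral cp-factorization. The proof in \cite{DSV17} uses compactness and does not say which multiple.

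Much less is known about integral cp-factorizations of the matrix itself. Laffey and \v{S}migoc \cite{LS18, LS19} showed that every integral matrix in $\CP_2$ has one with at most $11$ terms, and Berman and Levy \cite{BL} lowered this to $10$. For $n \geq 3$ an integral cp-factorization need not exist \cite[Theorem~6.4]{BS}. For a particular family of distance matrices, Kokol Bukov\v{s}ek, Laffey, and \v{S}migoc \cite{KLS} studied which multiple of the identity matrix $I$ must be added to obtain one.

Our main result says that a shift which is polynomial in $n$ always suffices, however large the entries of the matrix are. Throughout, $n \geq 2$.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. If $A$ is an integral matrix and $A - tI \in \CP_n$ for some $t \geq Cn^3 \log n$, then $A$ has an integral cp-factorization with at most $Cn^3 \log n$ terms.
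\end{theorem}

Applying this to $qA$ gives a strong form of the theorem of \cite{DSV17}.

\begin{corollary}
\label{cor:rational}
Let $A$ be a rational matrix with $A - \delta I \in \CP_n$ for some $\delta > 0$. For every common denominator $q$ of the entries of $A$ with $q \geq C n^3 (\log n)/\delta$ there is a factorization
\begin{equation}
\label{eq:denominator}
A = \frac{1}{q} \sum_{i=1}^m v_i v_i\T \quad \text{with } v_i \in \Z^n_{\geq 0}
\end{equation}
and $m \leq Cn^3 \log n$.
\end{corollary}

If $A$ is in the interior of $\CP_n$, one can take for $\delta$ its distance to the boundary in the spectral norm. The corollary also covers some boundary matrices, since $A$ may have zero entries. The entries of the $v_i$ are automatically at most $(q \max_j A_{jj})^{1/2}$.

Our second result shows that the shift has to grow at least quadratically, and that without a shift the number of terms is unbounded already for $n=3$. We write $J$ for the all-ones matrix.

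\begin{theorem}
\label{thm:lower}
\textup{(a)} There is a constant $\kappa > 0$ such that for all sufficiently large $n$ some integral matrix $A$ with $A - \kappa n^2 (I + J) \in \CP_n$ has no integral cp-factorization.

\textup{(b)} For every $m \geq 1$ there is a $3 \times 3$ matrix which has an integral cp-factorization, but none with fewer than $m$ terms.
\end{theorem}

The matrices in (a) lie in the interior of $\CP_n$, because $I+J$ does. Dividing them by $q$ shows that the condition $q \geq \kappa n^2/\delta$ does not guarantee \eqref{eq:denominator}. So the thresholds in Theorem~\ref{thm:main} and Corollary~\ref{cor:rational} are optimal up to a factor $O(n \log n)$. We leave their exact order open.

\section{Proof of Theorem~\ref{thm:main}}

The idea is to split off random nonnegative integral vectors from a real factorization. What remains is then written as a sum of matrices $zz\T$, where the integral vectors $z$ may have entries of both signs. The identity
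\begin{equation}
\label{eq:parallelogram}
2vv\T + 2zz\T = (v+z)(v+z)\T + (v-z)(v-z)\T
\end{equation}
restores nonnegativity when $v$ is one of the vectors split off before.

We write $\|\cdot\|$ for the Euclidean and the spectral norm and $e_i$ for the standard basis vectors. Floor and ceiling of a matrix are taken entrywise. All constants implied by $O(\cdot)$ are absolute.

Besides the theorems of Carath\'eodory and of Lagrange on four squares, we use three classical facts.

\smallskip

\emph{Minkowski's second theorem} \cite[Chapter~VIII]{Cassels}. The successive minima $\lambda_1, \ldots, \lambda_n$ of $\Z^n$ with respect to a norm with unit ball $K$ are attained by linearly independent vectors, and $\lambda_1 \cdots \lambda_n \operatorname{vol}(K) \leq 2^n$.

\smallskip

\emph{The inequalities of Hoeffding and Azuma} \cite{Hoeffding, Azuma}. A random variable $Y$ with mean zero and values in an interval of length $b$ satisfies $\E \exp(Y) \leq \exp(b^2/8)$. A sum of $T$ martingale differences, each of absolute value at most $b$, exceeds $u>0$ in absolute value with probability at most $2\exp(-u^2/(2b^2T))$.

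\smallskip

\emph{Nets} \cite[Sections~4.2 and~4.4]{Vershynin}. There are sets $\mathcal{N}_k$ of at most $9^k$ unit vectors in $\R^k$ such that $\|F\| \leq 2 \max\{w\T F g : w \in \mathcal{N}_n,\ g \in \mathcal{N}_m\}$ for all $F \in \R^{n \times m}$.

\smallskip

Four lemmata precede the proof of the theorem. The first uses Babai's nearest plane algorithm \cite{Babai} with random choices, an idea which goes back to Klein \cite{Klein}.

\begin{lemma}
\label{lem:digits}
Let $\beta \geq 2$, $k \geq 1$, and $1 \leq N < \beta^{2k}$ be integers. There is a vector $a \in \Z^{5k}$ with $\|a\|^2 = N$ and the following property. For all $p \in \Z$ and $s \in \R^{5k}$ there is a random vector $y \in \Z^{5k}$, taking finitely many values, with $\langle y, a \rangle = p$ and
\[
\E \exp \langle g, \pi(y - s) \rangle \leq \exp\bigl((1+\beta^2)\|g\|^2/8\bigr) \quad \text{for all } g \in \R^{5k},
\]
where $\pi$ is the orthogonal projection onto $a^\perp$.
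\end{lemma}

\begin{proof}
Write $N = \sum_{r=0}^{\rho} d_r \beta^{2r}$ with digits $d_r \in \{1, \ldots, \beta^2\}$. Then $\rho < k$. Write $d_r - 1 = d_{r,1}^2 + \cdots + d_{r,4}^2$ with integers $0 \leq d_{r,i} < \beta$. Let $a$ consist of the numbers $\beta^r, d_{r,1}\beta^r, \ldots, d_{r,4}\beta^r$ for $r = 0, \ldots, \rho$, followed by zeros. Then $\|a\|^2 = N$ and $a_1 = 1$. For each $l > 1$ we have $a_l = \nu_l a_{l'}$ with some $l' < l$ and some integer $0 \leq \nu_l \leq \beta$. The integral vectors $b_l = e_l - \nu_l e_{l'}$, for $l = 2, \ldots, 5k$, form a basis of $a^\perp$. Their Gram--Schmidt vectors satisfy $\|b_l^*\|^2 \leq 1 + \beta^2$.

Start with $y = pe_1$ and do the following for $l = 5k, \ldots, 2$. Let $\theta \in [0,1)$ be the fractional part of the coefficient of $b_l^*$ in $\pi(y-s)$. Add an integral multiple of $b_l$ to $y$ so that this coefficient becomes $\theta$ with probability $1-\theta$, and $\theta - 1$ with probability $\theta$. Later steps do not change it. Given the earlier choices, it has mean zero and lies in an interval of length $1$. So by Hoeffding's inequality the expectation in the statement is at most $\exp(\sum_l \langle g, b_l^* \rangle^2/8)$. The claim follows because the $b_l^*$ are orthogonal.
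\end{proof}

From now on $c$ is the smallest positive integer with
\begin{equation}
\label{eq:c}
c \geq 44 n \bigl(5 \log_4 (cn) + 11\bigr).
\end{equation}
Thus $c \geq n$ and $c = O(n \log n)$.

By Hsia, Kitaoka, and Kneser \cite{HKK}, positive definite integral forms with sufficiently large minimum are sums of squares of integral linear forms. Beli, Chan, Icaza, and Liu \cite{BCIL} used reduction theory to show that a minimum of size $e^{O(\sqrt{n})}$ is enough. The next lemma is a variant with the polynomial bound that we need.

\begin{lemma}
\label{lem:psd}
Let $P$ be an integral symmetric $n \times n$ matrix such that $P - cI$ is positive semidefinite. Then $P = ZZ\T$ for some $Z \in \Z^{n \times c}$.
\end{lemma}

\begin{proof}
First we choose a good basis of $\Z^n$. Let the linearly independent vectors $u_n, \ldots, u_1 \in \Z^n$ attain, in this order, the successive minima of the norm $(u\T P^{-1} u)^{1/2}$. Put $\ell_j = 1/(u_j\T P^{-1} u_j)$. Since $e_i\T P^{-1} e_i \leq 1/c$ for all $i$, we have
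\[
c \leq \ell_1 \leq \cdots \leq \ell_n.
\]
By the Hermite normal form there is $U \in \mathrm{GL}_n(\Z)$ with $Uu_j \in \operatorname{span}(e_j, \ldots, e_n)$ for all $j$. We replace $P$ by $UPU\T$ and $u_j$ by $Uu_j$. This affects neither the numbers $\ell_j$ nor the conclusion.

Write $P = RR\T$ with $R$ lower triangular and put $h_j = R_{jj}^2$. The $j$-th entry of $R^{-1}u_j$ is a nonzero integer divided by $R_{jj}$, so $1/\ell_j \geq 1/h_j$. The unit ball of our norm contains the image under $R$ of a cube with side length $2/\sqrt{n}$. With Minkowski's theorem we get
\begin{equation}
\label{eq:pivots}
h_j \geq \ell_j \quad \text{and} \quad \prod_{j=1}^n \frac{h_j}{\ell_j} \leq n^n.
\end{equation}
Define
\[
\beta_j = \bigl\lceil 2\sqrt{\ell_j/c}\, \bigr\rceil, \qquad k_j = \lfloor \log_4 (c h_j/\ell_j) \rfloor + 2, \qquad m = 5(k_1 + \cdots + k_n).
\]
Then \eqref{eq:c} and \eqref{eq:pivots} give $n + m \leq c/44$. Moreover,
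\begin{equation}
\label{eq:beta}
\beta_j^{2k_j} \geq 4^{k_j - 1}\beta_j^2 > h_j, \qquad 1 + \beta_i^2 \leq \frac{10\ell_i}{c} \leq \frac{10 h_j}{c} \quad \text{for } i \leq j.
\end{equation}

\smallskip

Next we describe a random construction of vectors $z_1, \ldots, z_n \in \Z^m$ with Gram matrix $P$. Divide the $m$ coordinates into blocks of sizes $5k_1, \ldots, 5k_n$. We will have $z_j = y_j + a_j$, where $y_j$ is supported on the blocks $1, \ldots, j-1$, and $a_j$ is a vector in block $j$ supplied by Lemma~\ref{lem:digits} for $\beta_j$ and $k_j$.

Suppose $z_1, \ldots, z_{j-1}$ have been constructed. Let $s_j$ be the vector in their span with $\langle s_j, z_i \rangle = P_{ij}$ for all $i < j$. Since $h_j$ is the $j$-th Cholesky pivot of $P$, we have $\|s_j\|^2 = P_{jj} - h_j$. We choose the blocks $i = 1, \ldots, j-1$ of $y_j$ in turn. Once the blocks before $i$ are fixed, the equation $\langle y_j, z_i \rangle = P_{ij}$ prescribes an integer value $p$ for $\langle y_j, a_i \rangle$. We draw block $i$ of $y_j$ according to Lemma~\ref{lem:digits}, for this $p$ and with block $i$ of $s_j$ as $s$.

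Let $\pi_j$ be the orthogonal projection of $\R^m$ onto $\{a_1, \ldots, a_{j-1}\}^\perp$, and put $f_j = \pi_j(y_j - s_j)/\sqrt{h_j}$. Lemma~\ref{lem:digits} and \eqref{eq:beta} show that
\begin{equation}
\label{eq:mgf}
\E\bigl[\exp\langle g, f_j \rangle \mid z_1, \ldots, z_{j-1}\bigr] \leq \exp\bigl(5\|g\|^2/(4c)\bigr) \quad \text{for all } g \in \R^m.
\end{equation}
The vector $y_j - s_j$ is orthogonal to $z_1, \ldots, z_{j-1}$. Hence the integer
\[
N_j = P_{jj} - \|y_j\|^2 = h_j - \|y_j - s_j\|^2
\]
is at most $h_j < \beta_j^{2k_j}$. If $N_j \geq 1$, we take $a_j$ from Lemma~\ref{lem:digits} with $\|a_j\|^2 = N_j$, and $z_j = y_j + a_j$ has the required inner products. If $N_j \leq 0$, the construction \emph{fails}, and we put $f_{j+1} = \cdots = f_n = 0$. Let $F$ be the matrix with rows $f_1, \ldots, f_n$.

\smallskip

We claim that failure implies $\|F\| \geq 1$. Suppose it occurs at stage $j$. Put $q_i = (z_i - s_i)/\sqrt{h_i}$ for $i < j$, and $q_j = (y_j - s_j)/\sqrt{h_j}$. The vectors $q_1, \ldots, q_{j-1}$ are the Gram--Schmidt orthonormalization of $z_1, \ldots, z_{j-1}$. The vector $q_j$ is orthogonal to them, and $\|q_j\| \geq 1$ because $N_j \leq 0$. Also $\pi_j q_i = f_i$ for all $i \leq j$. Choose a unit vector $w \in \R^j$ such that $\sum_i w_i q_i$ is orthogonal to the $j-1$ vectors $a_1, \ldots, a_{j-1}$. This sum is fixed by $\pi_j$, so
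\[
\|F\| \geq \Bigl\|\sum_{i \leq j} w_i f_i\Bigr\| = \Bigl\|\sum_{i \leq j} w_i q_i\Bigr\| \geq 1.
\]

Finally, let $w \in \R^n$ and $g \in \R^m$ be fixed unit vectors. By \eqref{eq:mgf} we have $\E \exp(\lambda w\T F g) \leq \exp(5\lambda^2/(4c))$ for all $\lambda$. Markov's inequality with $\lambda = c/5$ shows that $w\T F g \geq 1/2$ has probability at most $e^{-c/20}$. Using the nets, the probability of failure is at most
\[
9^{n+m} e^{-c/20} \leq 9^{c/44} e^{-c/20} < 1.
\]
For a successful outcome we take $z_1, \ldots, z_n$ as the rows of $Z$ and append $c - m$ zero columns.
\end{proof}

The third lemma is the central one. It approximates every completely positive matrix by one with an integral cp-factorization. The error does not depend on the matrix, and zeros off the diagonal are preserved.

\begin{lemma}
\label{lem:approx}
There are positive integers $b = O(n^2)$ and $\gamma = O(n^3 \log n)$, depending only on $n$, with the following property. For every $X \in \CP_n$ there is a matrix $G$ which has an integral cp-factorization with at most $\gamma$ terms and satisfies, for all $i \neq j$,
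\[
G_{ii} \leq X_{ii} + \gamma, \qquad |G_{ij} - X_{ij}| \leq b, \qquad G_{ij} = 0 \text{ if } X_{ij} = 0.
\]
\end{lemma}

\begin{proof}
Let $x \in \R^n_{\geq 0}$ be nonzero, with smallest positive entry $\mu(x)$. A \emph{step} uses a number $0 < \alpha \leq \min\{\mu(x), 1/\sqrt{2}\}$ and a vector $v \in \Z^n_{\geq 0}$ with $\alpha v \leq x$ entrywise. It outputs $v$ and replaces $x$ by
\begin{equation}
\label{eq:step}
x' = \frac{x - \alpha v}{\sqrt{1-\alpha^2}} = \sqrt{1-\alpha^2}\, x - \frac{\alpha}{\sqrt{1-\alpha^2}}\, \eta, \quad \text{where } \eta = v - \alpha x.
\end{equation}
The vector $x'$ is nonnegative, the supports of $v$ and $x'$ are contained in that of $x$, and expanding gives
\begin{equation}
\label{eq:split}
vv\T + x'{x'}\T = xx\T + \frac{\eta\eta\T}{1-\alpha^2}.
\end{equation}

We use two kinds of steps. In a \emph{plain step}, the entries of $\alpha x$ are rounded up or down to integers $v_j$, independently and so that $\E v_j = \alpha x_j$. Then $\alpha v_j \leq x_j$ does hold: If $x_j = 0$, then $v_j = 0$. If $0 < \alpha x_j \leq 1$, then $\alpha v_j \leq \alpha \leq x_j$. If $\alpha x_j > 1$, then $\alpha v_j \leq 2\alpha^2 x_j \leq x_j$. By \eqref{eq:step}, a plain step satisfies
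\begin{equation}
\label{eq:drift}
\bigl\|x' - \sqrt{1-\alpha^2}\, x\bigr\|_\infty \leq 1.
\end{equation}
A \emph{deleting step} is available if $\mu(x) = x_i \leq 4$. It takes $\alpha = x_i/6$ and $v_i = 6$, and rounds the other entries as in a plain step. It results in $x_i' = 0$.

For both kinds, the entries of $\eta$ are independent. All but at most one of them have mean zero and absolute value at most $1$, and the exceptional one has absolute value at most $6$. Therefore
\begin{equation}
\label{eq:eta}
\E[\eta_i\eta_j] = 0, \qquad |\eta_i\eta_j| \leq 6, \qquad \eta_i^2 \leq 36 \qquad \text{for all } i \neq j.
\end{equation}

\smallskip

We now process one vector $\bar{x} \in \R^n_{\geq 0}$ in two phases, starting with $x = \bar{x}$. Put $L = 8c\sqrt{c+1}$.

The first phase runs as long as $x \neq 0$ and $\mu(x) < L$. It makes a deleting step if $\mu(x) \leq 4$, and otherwise a plain step with $\alpha = 1/\sqrt{2}$. In the latter case \eqref{eq:drift} shows that an entry equal to $\mu(x)$ stays positive and becomes at most $\mu(x)/\sqrt{2} + 1 \leq 0.96\,\mu(x)$. So there are $O(\log L)$ plain steps in a row at most. There are at most $n$ deleting steps, and so the phase ends after $O(n \log n)$ steps.

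The second phase takes place if the current vector $x$ is nonzero. Let $S$ be its support and $s = x/\sqrt{c+1}$. Then $s_i \geq 8c$ for $i \in S$. We make $c+2$ plain steps, with
\[
\alpha_l = (c+2-l)^{-1/2} \quad \text{for } l = 1, \ldots, c, \qquad \alpha_{c+1} = \alpha_{c+2} = 1/\sqrt{2}.
\]
Let $v^{(l)}$ be the output of step $l$ and let $x^{(l)}$ be the current vector after it. Put $\rho_l = \sqrt{c+1-l}$ for $0 \leq l \leq c$, and $\rho_{c+1} = 1/\sqrt{2}$, $\rho_{c+2} = 1/2$. Then $\rho_l = \sqrt{1-\alpha_l^2}\,\rho_{l-1}$, so \eqref{eq:drift} gives by induction
\[
\|x^{(l)} - \rho_l s\|_\infty \leq l.
\]
In particular $x^{(l)}_i \geq 4c - (c+2) \geq 1$ for $i \in S$, so each of these steps is allowed. Write $r = x^{(c+2)}$. Since $\alpha_l \rho_{l-1} = 1$ for $l \leq c$, we obtain
\begin{equation}
\label{eq:sizes}
v^{(l)}_i \geq s_i - c \quad \text{and} \quad r_i \leq s_i/2 + c + 2 \qquad \text{for } i \in S,\ 1 \leq l \leq c.
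\end{equation}

The matrix $rr\T - \lfloor rr\T \rfloor$ has spectral norm at most $n \leq c$. So Lemma~\ref{lem:psd} gives $\lfloor rr\T \rfloor + 2cI = ZZ\T$ with $Z \in \Z^{n \times c}$. Replace the rows of $Z$ outside $S$ by zero and call the resulting columns $z^{(1)}, \ldots, z^{(c)}$. Then
\[
\sum_{l=1}^c z^{(l)} (z^{(l)})\T = \lfloor rr\T \rfloor + 2cI_S, \quad \text{where } I_S = \sum_{i \in S} e_ie_i\T.
\]
For $i \in S$ it follows from \eqref{eq:sizes} that
\[
|z^{(l)}_i| \leq r_i + \sqrt{2c} \leq s_i/2 + 3c \leq s_i - c \leq v^{(l)}_i.
\]
Hence the vectors $v^{(l)} \pm z^{(l)}$ are nonnegative.

Let $G(\bar{x})$ be the sum of $ww\T$ over the following vectors $w$: the $2c$ vectors $v^{(l)} \pm z^{(l)}$, and two copies of every other output of the two phases. These are $O(n \log n)$ nonnegative integral vectors, with supports contained in that of $\bar{x}$. By \eqref{eq:parallelogram} and \eqref{eq:split},
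\begin{equation}
\label{eq:error}
G(\bar{x}) - 2\bar{x}\bar{x}\T = \sum_{\text{steps}} \frac{2\eta\eta\T}{1-\alpha^2} + 2\bigl(\lfloor rr\T \rfloor - rr\T\bigr) + 4cI_S.
\end{equation}
If there is no second phase, we just take two copies of every output, and \eqref{eq:error} holds with $r = 0$ and $S = \emptyset$.

\smallskip

By Carath\'eodory's theorem, $X = 2\sum_{k=1}^{M} \bar{x}_k \bar{x}_k\T$ with $M \leq n^2$ and $\bar{x}_k \in \R^n_{\geq 0}$. We process these vectors one after another and put $G = \sum_k G(\bar{x}_k)$. The total number of steps is at most some $T = O(n^3 \log n)$ depending only on $n$, and $G$ has at most $2T$ terms. If $X_{ij} = 0$, then no $\bar{x}_k$ has both $i$ and $j$ in its support, so $G_{ij} = 0$. From \eqref{eq:eta} and \eqref{eq:error} we get
\[
G_{ii} - X_{ii} \leq 144\,T + 4cn^2 = O(n^3 \log n).
\]
For $i \neq j$, the numbers $2\eta_i\eta_j/(1-\alpha^2)$ of all steps, padded with zeros to a sequence of length $T$, are martingale differences of absolute value at most $24$. Their sum exceeds $48\sqrt{T \log n}$ in absolute value with probability at most $2/n^2$. There are fewer than $n^2/2$ pairs $\{i,j\}$. So for some outcome all pairs satisfy
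\[
|G_{ij} - X_{ij}| \leq 48\sqrt{T \log n} + 2n^2 = O(n^2). \qedhere
\]
\end{proof}

The last lemma makes room for the errors off the diagonal. Its proof is the shifting of weight between two coordinates familiar from Motzkin and Straus \cite{MS}.

\begin{lemma}
\label{lem:trim}
If $X \in \CP_n$, $i \neq j$, and $0 \leq \sigma \leq X_{ij}$, then
\[
X + \sigma (e_i - e_j)(e_i - e_j)\T \in \CP_n.
\]
\end{lemma}

\begin{proof}
By convexity we may assume $\sigma = X_{ij}$, and then by linearity $X = xx\T$ with $x \in \R^n_{\geq 0}$ and $x_ix_j > 0$. For $w = e_i - e_j$ the vectors $x + x_jw$ and $x - x_iw$ are nonnegative, and
\[
xx\T + x_ix_j ww\T = \frac{x_i (x + x_jw)(x + x_jw)\T + x_j (x - x_iw)(x - x_iw)\T}{x_i + x_j}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $b$ and $\gamma$ from Lemma~\ref{lem:approx}. Choose $C$ so that $Cn^3 \log n \geq \gamma + 3nb + 2n(n+1)$ for all $n \geq 2$. Put
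\[
X = A - tI + \sum_{i<j} \min\{A_{ij}, b\}\, (e_i - e_j)(e_i - e_j)\T.
\]
Each summand changes only one pair of entries off the diagonal, so repeated use of Lemma~\ref{lem:trim} shows $X \in \CP_n$. Let $G$ be the matrix which Lemma~\ref{lem:approx} provides for $X$, and consider the integral matrix $B = A - G$.

Let $i \neq j$. If $A_{ij} \leq b$, then $X_{ij} = G_{ij} = 0$ and $B_{ij} = A_{ij}$. Otherwise $B_{ij} = b + X_{ij} - G_{ij}$. In both cases $0 \leq B_{ij} \leq 2b$. On the diagonal, $B_{ii} \geq t - nb - \gamma \geq 2nb$. Hence all coefficients in
\begin{equation}
\label{eq:dominant}
B = \sum_{i<j} B_{ij} (e_i + e_j)(e_i + e_j)\T + \sum_{i} \Bigl(B_{ii} - \sum_{j \neq i} B_{ij}\Bigr) e_ie_i\T
\end{equation}
are nonnegative integers. Writing each of them as a sum of four squares gives an integral cp-factorization of $B$ with at most $2n(n+1)$ terms. So $A = G + B$ has one with at most $\gamma + 2n(n+1)$ terms.
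\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

In both parts a quadratic form restricts the vectors which can occur in a factorization. We then exhibit more matrices than there are admissible factorizations.

\begin{proof}[Proof of Theorem~\ref{thm:lower}\,\textup{(a)}]
First let $n = 2k+1$ with $k$ large, and index the coordinates by $-k, \ldots, k$. Put
\[
\lambda = 256\pi, \qquad t = \lfloor k^2/(600\lambda) \rfloor, \qquad W = 68kt.
\]
For $\xi \in [1,2]^k$ consider the quadratic form
\[
Q(v) = \sum_{i=1}^k \bigl( (v_i + v_{-i} - \xi_i v_0)^2 + v_iv_{-i} \bigr).
\]
It is nonnegative on $\R^n_{\geq 0}$, and the absolute values of its coefficients sum to at most $17k$. Let $V = \{v \in \Z^n_{\geq 0} : 1 \leq v_0 \leq 2^{k+1}\}$.

We choose $\xi$ by averaging. For each integer $p \geq 0$ we have $\sum_{a=0}^p e^{-\lambda a(p-a)} \leq 3$, because $a(p-a) \geq p-1$ for $0 < a < p$. For each integer $v_0 \geq 1$,
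\[
\int_1^2 \sum_{p \in \Z} e^{-\lambda(p - uv_0)^2}\, du = \sqrt{\pi/\lambda} = \frac{1}{16}.
\]
So the mean of $\sum_{v \in V} e^{-\lambda Q(v)}$ over $\xi \in [1,2]^k$ is at most $2^{k+1}(3/16)^k \leq 1/2$. We fix a $\xi$ for which this sum is at most $1/2$. Call a finite sequence in $V$ \emph{cheap} if its $Q$-values sum to at most $W$. The number of cheap sequences is at most
\begin{equation}
\label{eq:cheap}
e^{\lambda W} \sum_{m \geq 0} \Bigl( \sum_{v \in V} e^{-\lambda Q(v)} \Bigr)^m \leq 2e^{\lambda W} \leq 2e^{0.12\,k^3}.
\end{equation}

For $\sigma \in \{\pm 1\}^k$ let $x_\sigma = e_0 + \sum_{i=1}^k \xi_i e_{\sigma_i i}$. Then $Q(x_\sigma) = 0$. Let $\rho = (\rho_{ij})_{1 \leq i < j \leq k}$ have entries in $2^{-k}\Z \cap [0, k^{-2}]$. For large $k$ the number of such $\rho$ is at least
\begin{equation}
\label{eq:many}
(2^k/k^2)^{k(k-1)/2} \geq e^{0.3\,k^3}.
\end{equation}
Define
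\[
X_\rho = 2^k \sum_{\sigma} \Bigl(1 + \sum_{i<j} \rho_{ij}\sigma_i\sigma_j\Bigr) x_\sigma x_\sigma\T \in \CP_n, \qquad A_\rho = \lceil X_\rho \rceil + nI + t(I+J).
\]
The matrix $\lceil X_\rho \rceil - X_\rho + nI$ is nonnegative and diagonally dominant, so it is completely positive by the identity \eqref{eq:dominant}. Hence $A_\rho - t(I+J) \in \CP_n$. For large $k$ the entries of $A_\rho - X_\rho$ lie in $[0, 4t]$. Summing over $\sigma$ shows that $(X_\rho)_{00} = 4^k$ and
\begin{equation}
\label{eq:recover}
(X_\rho)_{i,j} - (X_\rho)_{i,-j} - (X_\rho)_{-i,j} + (X_\rho)_{-i,-j} = 4^k \xi_i\xi_j\rho_{ij} \quad \text{for } 1 \leq i<j \leq k.
\end{equation}

Suppose $A_\rho = \sum_v vv\T$ is an integral cp-factorization. The linear functional which maps $vv\T$ to $Q(v)$ vanishes at $X_\rho$. Therefore $\sum_v Q(v) \leq 17k \cdot 4t = W$. Every $v$ satisfies $v_0^2 \leq 4^k + 4t \leq 4^{k+1}$. So the vectors with $v_0 \geq 1$ form a cheap sequence; let $H$ be the sum of their terms $vv\T$. The vectors with $v_0 = 0$ satisfy $\|v\|^2 \leq Q(v)$, so the entries of $A_\rho - H$ lie in $[0,W]$. Hence the entries of $X_\rho - H$ lie in $[-W, W]$.

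Now \eqref{eq:recover} shows that if $\rho$ and $\rho'$ lead to the same $H$, then $|\rho_{ij} - \rho'_{ij}| \leq 8W/4^k < 2^{-k}$ for all $i<j$, and so $\rho = \rho'$. Comparing \eqref{eq:cheap} with \eqref{eq:many}, we find an $A_\rho$ without an integral cp-factorization.

For $n = 2k+2$ we border this $A_\rho - t(I+J)$ with a zero row and column and add $t(I+J)$ of order $n$. The result has $A_\rho$ as a principal submatrix, so it has no integral cp-factorization either. In both cases $t \geq \kappa n^2$ for large $k$, with $\kappa = 1/(3000\lambda)$.
\end{proof}

For part (b) we use the Pell equation. Oertel and Sch\"urmann \cite[Section~5]{OS} use it to obtain a form with infinitely many minimal vectors in an irrational planar cone. Here we approximate such a cone by rational ones.

\begin{proof}[Proof of Theorem~\ref{thm:lower}\,\textup{(b)}]
Let $\varepsilon = 3 + 2\sqrt{2}$ and write $\varepsilon^j = a_j + b_j\sqrt{2}$ with integers $a_j, b_j$. Then $a_j^2 - 2b_j^2 = 1$. For a large integer $N$ and an $m$-element set $S \subseteq \{0, \ldots, N\}$ put
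\[
A_S = \sum_{j \in S} v_jv_j\T, \quad \text{where } v_j = (a_j,\ b_j,\ b_Na_j - a_Nb_j)\T.
\]
The last entry of $v_j$ equals $b_{N-j} \geq 0$, so this is an integral cp-factorization. Since $a_{j+1} \geq 3a_j$, the entry $(A_S)_{11}$ determines $S$. So we have $\binom{N+1}{m}$ different matrices.

Let $v = (a, b, d)\T \neq 0$ occur in an integral cp-factorization of some $A_S$. It is orthogonal to the kernel of $A_S$, so $d = b_Na - a_Nb$. From $d \geq 0$ we get $a \geq 1$ and $a^2 - 2b^2 \geq a^2/a_N^2 > 0$. The values $a^2 - 2b^2$ of all terms sum to $(A_S)_{11} - 2(A_S)_{22} = m$. Also $a^2 \leq ma_N^2$. Thus
\[
1 \leq a^2 - 2b^2 \leq m \quad \text{and} \quad 1 \leq a + b\sqrt{2} \leq 2\sqrt{m}\,\varepsilon^N.
\]
Dividing $a + b\sqrt{2}$ by a suitable power of $\varepsilon$ gives an element of $\Z[\sqrt{2}] \cap [1, \varepsilon)$ whose conjugate lies in $(0, m]$. There are only finitely many such elements. So at most $K N$ vectors $v$ can occur, where $K$ depends only on $m$. They produce at most $(KN+1)^{m-1}$ sums with fewer than $m$ terms, which is less than $\binom{N+1}{m}$ for large $N$.
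\end{proof}

\end{document}
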